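# Estimating a reference rank when the sorting algorithm is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biernacki and Jacques model a rank as the output of an insertion sort with unreliable comparisons. We study what can be learned when the algorithm is arbitrary and unknown. We assume that the m objects are presented in uniformly random order, that errors are independent, and that no judge asks a question already settled by transitivity. Under strong stochastic transitivity, the first and last positions alone identify the reference rank. For Thurstone or Bradley–Terry errors, with scores in a fixed range and separated by Δ, they recover it from a number of judges polynomial in m and 1/Δ. Among continuous error profiles, pairwise majority is correct for all algorithms if and only if the error probability is constant. For a fixed constant error, O(m⁴ log m) judges suffice. As this constant becomes small, the exponent 4 is optimal in the worst case over algorithms, even for estimators that know the algorithm.

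**Résumé**

Nous étudions des rangs produits par un tri inconnu, sans question redondante, avec erreurs indépendantes et présentation uniforme. Sous transitivité stochastique forte, les deux positions extrêmes identifient le rang de référence. Pour des erreurs de Thurstone ou de Bradley–Terry, à scores bornés et séparés de Δ, un nombre de juges polynomial en m et 1/Δ suffit. Parmi les profils d'erreur continus, seuls les profils constants rendent la majorité correcte pour tout tri. O(m⁴ log m) juges suffisent alors, et l'exposant 4 est optimal dans le pire cas lorsque l'erreur devient petite.

*Key words and phrases.* Best–worst choice, identifiability, majority rule, rank data, sample complexity, sorting process.

## 1 Introduction

A judge who ranks several objects usually reports the result and not the way it was reached. Biernacki and Jacques [3] proposed to model this hidden activity as a sorting algorithm in which each comparison is correct with probability p. They chose straight insertion, which gives the Insertion Sorting Rank (ISR) model, and proved that its reference rank is identifiable. They also noted two limitations: judges may use other algorithms, and estimation by browsing all reference ranks is infeasible beyond about ten objects.

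Since the algorithm is not observed, replacing insertion by another particular sort does not remove the first limitation. We therefore ask whether the reference rank can be recovered efficiently without knowing the algorithm. We allow every *irredundant* algorithm, meaning that it never asks a question whose answer follows from earlier answers. As in [3], presentation orders are uniform and errors are independent. There are three main results.

- **The two ends of a rank can be trusted.** For strongly stochastically transitive errors, the first and last objects identify the reference rank (Proposition 1). For Thurstone and Bradley–Terry errors with scores in a fixed range, counting these pairs recovers it from a sample polynomial in the number of objects and the inverse score gap (Theorem 5). Each judge may use a different algorithm. The main step is that no algorithm can keep a given pair away from the two ends (Theorem 2).
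- **Constant errors are exceptional.** Under the error model of [3], pairwise majority is correct for every algorithm. For every non-constant continuous error profile, some algorithm makes majority, mean ranks and the Kendall median all inconsistent when there are many objects (Theorem 4).
- **The worst-case exponent is 4.** For m objects and fixed p, majority needs O(m⁴ log m) judges. For each η > 0 and each fixed p close enough to 1, there is an algorithm for which no estimator succeeds with m^{4−η} judges (Theorem 6).

Section 2 gives the notation and reviews earlier work. Section 3 defines the model, and Section 4 establishes its properties. Estimation is treated in Section 5 and an example in Section 6. Section 7 discusses what remains open. The lower bound and two lemmas are proved in the appendices.

## 2 Notation and earlier sorting models

There are $m\ge2$ objects. An ordering $x=(x_1,\dots,x_m)\in\mathcal P_m$ lists them from first to last, and $i\prec j$ means that $i$ precedes $j$ in $x$. Our estimators do not depend on the names of the objects, so we number them in such a way that the reference rank is $\mu=(1,\dots,m)$. Logarithms are natural unless indicated, and $h$ is the binary entropy.

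A first line of work fixes the algorithm. After [3], El Mesaoudi-Paul, Hüllermeier and Busa-Fekete [6] developed likelihood methods for insertion sort and quicksort with general comparison probabilities. Alonso et al. [2] analysed the inversions produced by noisy quicksort. Ailon [1] proved that quicksort preserves Bradley–Terry pair probabilities, so majority is consistent in that case. Maystre and Grossglauser [10] used this to aggregate repeated runs of quicksort. Theorem 4 shows that this consistency does not extend to all algorithms. In noisy sorting in the sense of [4], the individual answers are observed, whereas here they are hidden.

A second line of work seeks guarantees over classes of mechanisms. Caragiannis, Procaccia and Shah [5] study voting rules that are consistent when the probability of a rank decreases with its distance to the truth. Hegarty, Martinsson and Wedin [7] show that a symmetric, honest tournament can give a weaker player a better chance of winning, which is a precedent for the reversal in Theorem 4. Best–worst data are familiar in choice modelling [9], where they are analysed through specific probabilistic models. We know of no earlier recovery guarantee that is uniform over sorting algorithms.

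## 3 A generative model with an unspecified sorting algorithm

The objects are placed on *cards* $1,\dots,m$. Card $a$ carries object $\sigma_a$, where the presentation order $\sigma$ is uniform on $\mathcal P_m$ and unobserved.

A *sorting algorithm* is a binary decision tree. Each node compares two cards whose order does not follow by transitivity from the earlier answers. The algorithm stops when the answers determine a total order, and it returns that order, winners before losers. The tree may be drawn at random, independently of $\sigma$. Straight insertion, binary insertion, merge sort and quicksort are of this form. Any other comparison sort takes this form once its redundant questions are answered by transitivity.

When objects $i$ and $j$ are compared, $i$ wins with probability $w_{ij}=1-w_{ji}\in(0,1)$, independently of the past. We consider three classes of errors.

- **Transitive errors** (strong stochastic transitivity). For $i<j$ and $k\ne i,j$, we have $w_{ij}>1/2$ and $w_{ik}\ge w_{jk}$.
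- **Constant errors.** For $i<j$, we have $w_{ij}=p\in(1/2,1)$. We write $\theta=2p-1$.
- **$\kappa$-linear errors**, where $\kappa\geq1$. Here $w_{ij}=F(s_i-s_j)$ for scores $1\ge s_1>\dots>s_m\ge0$. The link $F:[-1,1]\to(0,1)$ satisfies $F(t)+F(-t)=1$ and $\kappa^{-1}\le(\log F)'\le\kappa$.

The last two classes are contained in the first. After rescaling, Thurstone and Bradley–Terry models with scores in a fixed interval are $\kappa$-linear, with $\kappa$ depending only on the interval.

Fix a tree. Each ordering $y$ of the cards labels exactly one leaf, namely the one reached by answering according to $y$. Let $G_y$ be the set of pairs of positions $a<b$ such that cards $y_a$ and $y_b$ are compared on the way to this leaf. A *run* is a pair $(\sigma,y)$, and its output is $x=\sigma\circ y$. Given $x$ and $y$ there is exactly one such $\sigma$, so

$$
\mathrm{pr}(x)=\frac1{m!}\sum_{y\in\mathcal P_m}\ \prod_{(a,b)\in G_y}w_{x_ax_b}.\tag{1}
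$$

For a random tree, (1) is averaged. Straight insertion with constant errors gives the ISR model. Every $G_y$ contains all pairs $(a,a+1)$, because the order of two neighbours cannot be deduced by transitivity.

## 4 Properties of the model

The conclusions of Propositions 1 and 3 and of Theorem 2 are preserved by averaging over trees, so their proofs take the tree to be fixed.

### 4.1 Identifiability of the reference rank

Put $\beta_{ij}=\mathrm{pr}(x_1=i,\ x_m=j)$. The next proposition uses the fact that the first object has won all its comparisons and the last has lost all of its own.

**Proposition 1.** *For every sorting algorithm and all transitive errors, $\beta_{ij}>\beta_{ji}$ whenever $i<j$. Hence the law of $(x_1,x_m)$ determines $\mu$, even if the algorithm and the errors are unknown. For $\kappa$-linear errors and $i<j$,*

$$\beta_{ij}\ge e^{(s_i-s_j)/\kappa}\beta_{ji}.$$

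*Proof.* Let $x_1=i$ and $x_m=j$, and obtain $x'$ by exchanging these two objects. Compare the factors in (1) for $x$ and for $x'$.

- A pair $(1,b)$ with $b<m$ gives $w_{ix_b}\ge w_{jx_b}$.
- A pair $(a,m)$ with $a>1$ gives $w_{x_aj}\ge w_{x_ai}$.
- The pair $(1,m)$ gives $w_{ij}>w_{ji}$.

All other factors agree. Some $G_y$ contains $(1,m)$: take an ordering $y$ whose ends are the two cards of the first question. Thus $\mathrm{pr}(x)>\mathrm{pr}(x')$.

For linear errors, the pair $(1,2)$, which is always present, contributes a ratio of at least $e^{(s_i-s_j)/\kappa}$. Summing over $x$ proves both inequalities. □

### 4.2 Every pair reaches the two ends

Proposition 1 would be of little statistical use if $\beta_{ij}$ could be exponentially small. An algorithm might recognize object $i$ and compare it so often that it almost never remains unbeaten. We show that this is impossible for linear errors, however the scores are spaced. The proof requires Lemma 7 of Appendix 2.

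**Theorem 2.** *There is a constant $C_0=C_0(\kappa)$ such that, for every $m$, every sorting algorithm, all $\kappa$-linear errors and all $i\ne j$,*

$$\beta_{ij}\ge m^{-C_0}.$$

*Proof.* For any scores in $[0,1]$, tied or not, the comparison probabilities lie in $[\varepsilon,1-\varepsilon]$, where $\varepsilon=e^{-\kappa}/2$. If $m<10$, then (1) gives $\beta_{ij}\ge\varepsilon^{36}$, which suffices. Assume $m\ge10$, put $M=m-2$, and let $N_k$ be the number of comparisons involving object $k$.

We first construct scores $s^*$ under which $i$ and $j$ are rarely compared. We then return to $s$ at polynomial cost.

*Step 1: a place where the scores are dense.* Let $t_1>\dots>t_M$ be the scores of the objects other than $i,j$. As in the rising sun lemma, choose $l_0$ minimizing $t_l+2l/M$. Then

$$
l_0\le M/2+1,\qquad 0\le t_{l_0}-t_l\le 2(l-l_0)/M\quad(l\ge l_0).\tag{2}
$$

Let $R$ be the largest integer with $l_0+2^{R+1}-1\le M$. By (2), $R\ge1$ and $2^R>M/8$. For $1\le r\le R$, let $I_r$ be the set of the $2^r$ objects with scores $t_l$, $l_0+2^r\le l<l_0+2^{r+1}$. Put $I_0=\{i,j\}$.

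*Step 2: the auxiliary scores.* Obtain $s^\circ$ from $s$ by giving both $i$ and $j$ the score $t_{l_0}$. Let $D_k$ be the expectation of $N_k$ under $s^\circ$, and put $S_r=\sum_{k\in I_r}D_k$.

Set $i_0=i$ and $j_0=j$. For $r\geq1$, let $i_r,j_r$ be two objects of $I_r$ with the smallest values of $D_k$. Then

$$
D_{i_r}+D_{j_r}\le2^{1-r}S_r\qquad(0\le r\le R).\tag{3}
$$

Define $s^*$ by permuting $s^\circ$ along two cycles. Put $s^*_{i_r}=s^\circ_{i_{r-1}}$ for $1\le r\le R$ and $s^*_i=s^\circ_{i_R}$, and do the same with the $j_r$. All other scores are unchanged.

Since $\sigma$ is uniform, permuting the scores permutes the expected numbers of comparisons. Thus $E^*N_{i_r}=D_{i_{r-1}}$ for $r\geq1$, and $E^*N_i=D_{i_R}$. By (2), $|s_{i_r}-s^*_{i_r}|\le2^{r+2}/M$ for $r\ge1$. The same statements hold for the $j_r$. Set

$$Z=N_i+N_j+\sum_{k\ne i,j}N_k\,|s_k-s^*_k|.$$

From (3) and Lemma 7,

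$$
E^*Z\le2^{1-R}S_R+\sum_{r=1}^R2^{2-r}S_{r-1}\frac{2^{r+2}}M
\le\frac{16}M\sum_kD_k\le\frac{40\log m}{h(\varepsilon)}.
$$

*Step 3: return to the true scores.* Put $L=\max\{160/h(\varepsilon),\,2/\varepsilon\}\log m$. Let $\mathcal R$ be the set of runs for which

$$Z\le L,\qquad N_{x_1}\le L,\qquad N_{x_m}\le L.$$

Markov's inequality and Lemma 7 give $\mathrm{pr}^*(\mathcal R)\ge1-\frac14-\frac2m\ge\frac12$. Since $\log F$ is $\kappa$-Lipschitz, the log-probabilities of a run under $s$ and $s^*$ differ by at most $\kappa Z$. Therefore $\mathrm{pr}(\mathcal R)\ge e^{-\kappa L}/2$.

*Step 4: moving the pair to the ends.* Take $(\sigma,y)\in\mathcal R$. Consider the cards $y_1$, $y_m$ and the cards carrying $i$ and $j$. Rearrange the objects on these at most four cards so that $y_1$ carries $i$ and $y_m$ carries $j$. This gives a run $(\sigma',y)$ counted in $\beta_{ij}$.

At most $3L$ factors change, so the probability of the run is multiplied by at least $\varepsilon^{3L}$. Each new run has at most $2m^2$ preimages: choose the former cards of $i$ and $j$, then arrange the at most two remaining objects. Hence

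$$\beta_{ij}\ge\frac{\varepsilon^{3L}e^{-\kappa L}}{4m^2}\geq m^{-C_0}$$

for a suitable $C_0(\kappa)$. □

### 4.3 Pairwise majority for constant errors

For constant errors, a standard exchange argument shows that there is no need to restrict attention to the ends.

**Proposition 3.** *For every sorting algorithm with constant errors, and all $i<j$,*

$$\mathrm{pr}(i\prec j)\ge\frac12+\frac{\theta}{m(m-1)}.$$

*Moreover, $\mathrm{pr}(1,2,3,\dots,m)/\mathrm{pr}(2,1,3,\dots,m)=p/(1-p)$, so $p$ is identifiable as well.*

*Proof.* Suppose $x_a=r$ and $x_b=r+1$ with $a<b$, and obtain $x'$ by exchanging these objects. The terms of (1) for $x$ and $x'$ are equal if $(a,b)\notin G_y$. Otherwise their ratio is $p/(1-p)$. This proves the last assertion, and shows that $\mathrm{pr}(x)\ge\mathrm{pr}(x')$. Summing over $x$ gives

$$
\mathrm{pr}(r\prec r+1)-\mathrm{pr}(r+1\prec r)=\theta\,\mathrm{pr}(r\text{ and }r+1\text{ are compared})\ge\frac{2\theta}{m(m-1)},
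$$

because the first question concerns a uniformly random pair. This settles the case $j=i+1$. For $i<r$, the same exchange gives

$$\mathrm{pr}(i\prec r+1)-\mathrm{pr}(i\prec r)=\mathrm{pr}(r\prec i\prec r+1)-\mathrm{pr}(r+1\prec i\prec r)\ge0.$$

The result follows by induction on $j$. □

### 4.4 Failure of majority for every other profile

A *profile* is a continuous function $p(u,v)<1$ on $\{0\le u\le v\le1\}$ with $p(u,v)>1/2$ for $u<v$. For each $m$ it defines errors by $w_{ij}=p(i/m,j/m)$, $i<j$. Linear errors with $s_i=g(i/m)$, where $g$ is continuous and strictly decreasing, come from a non-constant profile. The following converse of Proposition 3 requires Lemma 8 of Appendix 2.

**Theorem 4.** *A profile satisfies $\mathrm{pr}(i\prec j)\ge1/2$ for all $m$, all sorting algorithms and all $i<j$ if and only if it is constant.*

*If it is not constant, there are $c>0$ and a sequence of sorting algorithms such that, for all large $m$:*

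1. *at least $cm^2$ pairs $i<j$ have $\mathrm{pr}(i\prec j)\le1/2-c$;*
2. *the expected positions order these pairs wrongly;*
3. *$\mu$ does not minimize the expected Kendall distance to the output.*

*Proof.* The constant case is Proposition 3. For a general profile, put $W(u,v)=p(u,v)$ and $W(v,u)=1-p(u,v)$ for $u<v$. Define the continuous functions

$$d(u)=\int_0^1W(u,v)\,dv,\qquad g_k(u)=d(u)^k+k\int_0^1W(v,u)\,d(v)^{k-1}\,dv\quad(k\ge1).$$

*Step 1: a family of algorithms.* Fix $k$ and cut the cards into consecutive blocks of size $k+1$. In each block, compare the first card, called the pivot, with the other $k$. Then send the cards to the *front* or the *back* by one of these rules.

- Rule A, with $k=1$: the winner goes to the front and the loser to the back.
- Rule $B_k^+$: the whole block goes to the front with probability $3/4$ if the pivot won all its comparisons, and with probability $1/4$ if not. Otherwise it goes to the back.
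- Rule $B_k^-$: the same, with $3/4$ and $1/4$ exchanged.

Form a target order by listing the front cards block by block, then the back cards block by block, then the at most $k$ leftover cards. Within a block, use an order that agrees with the answers. Finish the sort as in Lemma 8. Each preliminary question involves a card not yet compared, so the algorithm is irredundant.

The companions of object $i$ in its block form a uniform sample without replacement. By Riemann approximation, $i$ goes to the front with probability $\alpha(i/m)+o(1)$, uniformly in $i$, where for the three rules respectively

$$
\alpha=d,\qquad\alpha=\frac14+\frac{g_k}{2(k+1)},\qquad\alpha=\frac34-\frac{g_k}{2(k+1)}.\tag{4}
$$

With probability $1-o(1)$, objects $i$ and $j$ lie in different blocks, and at least $m/(5k+5)$ blocks contribute to each side. Given the unordered collection of blocks, with their objects, answers and sides, the order of the blocks is uniform. So if $i$ and $j$ are on the same side, each precedes the other in the target order with probability $1/2$.

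For the same reason, whatever their sides, they are within $\ell=\lceil(\log m)^2\rceil$ places of each other with probability $O(\ell/m)$. By Lemma 8, they keep their target order with probability $1-o(1)$. Consequently, uniformly in $i\ne j$,

$$
\mathrm{pr}(i\prec j)=\frac12+\frac{\alpha(i/m)-\alpha(j/m)}2+o(1).\tag{5}
$$

Suppose that one of the functions (4) has $\alpha(u)<\alpha(u')$ for some $u<u'$. Assertion 1 then follows from (5) and continuity. Summing (5) shows that the expected position of $i$ is $m(\text{const}-\alpha(i/m)/2+o(1))$, which gives assertion 2. Also by (5), ordering the objects by decreasing $\alpha$ gives an expected Kendall distance smaller than that of $\mu$ by an amount of order $m^2$. This gives assertion 3.

*Step 2: the remaining case.* Suppose that all functions (4) are non-increasing. Then $d$ is non-increasing and every $g_k$ is constant. We show that the profile is constant.

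For $u<u'$, the equality $g_k(u)=g_k(u')$ reads

$$
\int_0^1\big(W(v,u')-W(v,u)\big)f(d(v))\,dv=\int_{d(u')}^{d(u)}f(t)\,dt\tag{6}
$$

with $f(t)=t^{k-1}$. A finite signed measure on $[0,1]$ is determined by its moments, so (6) holds for every bounded Borel function $f$.

Suppose that a level set of $d$ is an interval $[u,u']$ with $u<u'$. Take for $f$ the indicator of that level. The right side of (6) vanishes, whereas the left side is

$$\int_u^{u'}\big(p(v,u')+p(u,v)-1\big)\,dv>0.$$

Hence $d$ is strictly decreasing.

It follows that $f\circ d$ can be any bounded Borel function. By (6) and continuity, $W(v,u')=W(v,u)$ for all $v\notin[u,u']$. For $0\le a<b<1$ this gives first $p(a,b)=p(a,1)$, and then $p(a,1)=p(0,1)$. The profile is therefore constant. □

The sample Kendall median is the maximum likelihood centre of the Mallows Φ model. Assertion 3 thus shows that fitting that model is inconsistent for these data.

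## 5 Estimation of the reference rank

We observe the ranks of $n$ independent judges with the same reference rank. Both estimators below decide each pair separately. If the decisions do not form a total order, they return an arbitrary rank.

### 5.1 Linear errors

Let $n_{ij}$ be the number of judges who rank $i$ first and $j$ last. The *first–last estimator* puts $i$ before $j$ when $n_{ij}>n_{ji}$. It takes $O(n+m^2)$ operations.

**Theorem 5.** *Suppose that every judge has $\kappa$-linear errors with $s_i-s_{i+1}\ge\Delta>0$ for all $i<m$. The algorithm, link and scores may differ between judges. There is $C=C(\kappa)$ such that the first–last estimator satisfies*

$$\mathrm{pr}(\hat\mu\ne\mu)\le m^2\exp(-n\Delta^2m^{-C}).$$

*Proof.* Fix $i<j$ and put $\lambda=\Delta/(2\kappa)\le1/2$. For one judge, let $\xi=1$ if $(x_1,x_m)=(i,j)$, let $\xi=-1$ if $(x_1,x_m)=(j,i)$, and let $\xi=0$ otherwise. Proposition 1 gives $\beta_{ji}\le e^{-2\lambda}\beta_{ij}$. With Theorem 2,

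$$
Ee^{-\lambda\xi}=1-\beta_{ij}(1-e^{-\lambda})+\beta_{ji}(e^\lambda-1)
\le1-\beta_{ij}(1-e^{-\lambda})^2\le\exp(-m^{-C_0}\lambda^2/4).
$$

By independence, $\mathrm{pr}(n_{ij}\le n_{ji})\le\exp(-nm^{-C_0}\Delta^2/(16\kappa^2))$. Sum over the pairs and take $C=C_0+\log_2(16\kappa^2)$. □

### 5.2 Constant errors

The *majority estimator* puts $i$ before $j$ when more than half of the judges do so.

**Theorem 6.** *Suppose that the errors are constant.*

*(a) Whatever algorithms the judges use, the majority estimator satisfies*

$$\mathrm{pr}(\hat\mu\ne\mu)\le m^2\exp(-2n\theta^2/m^4).$$

*(b) For every $\eta>0$ there is $p_0<1$ with the following property. For each fixed $p\in[p_0,1)$ there is a sequence of randomized sorting algorithms for which any estimator based on $n\le m^{4-\eta}$ judges fails with probability at least $1/2-o(1)$, as $m\to\infty$, for some reference rank. This holds even if the estimator knows $p$ and the algorithm.*

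*Proof.* Part (a) follows from Proposition 3, Hoeffding's inequality [8] and a union bound. Part (b) is proved in Appendix 1. □

## 6 Numerical illustration

Take $F(t)=\frac12+\frac25t$ and $s_i=1-i/m$. These errors are 4-linear. Direct integration gives

$$d(u)=\frac12+\frac25\Big(\frac12-u\Big),\qquad g_2(u)=\frac34+\frac2{75}+\frac4{25}\Big(u-\frac12\Big)^2.$$

Suppose the judges follow Rule $B_2^+$. They examine the objects three at a time and tend to put a triple near the front when its first member beats the other two. By (5),

$$\mathrm{pr}\big(m\prec\lfloor m/2\rfloor\big)\longrightarrow\frac12+\frac1{300}.$$

Thus, for large $m$, a large panel prefers the worst object to the median one. Yet each comparison favours the better object, and the algorithm sorts correctly in the absence of errors. On the same data, Theorem 5 applies with $\Delta=1/m$.

## 7 Discussion

For irredundant algorithms and uniform presentation, the reference rank of [3] keeps its meaning when insertion sort is no longer assumed. The choice of estimator depends instead on the errors. Majority is safe when they are constant. When they depend on score differences, majority can be misled, while the two extreme positions remain reliable.

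The bounds are worst-case bounds. The exponent $C(\kappa)$ obtained here is large and has not been optimized. The algorithm behind Theorem 6(b) is designed to hide information, and the theorem does not say that usual sorts need so many judges.

Two questions remain. The first is the exact worst-case exponent for each fixed $p$, since Theorem 6 determines only its limit as $p\to1$. The second is whether polynomially many judges suffice for all transitive errors bounded away from $0$, $1/2$ and $1$. For that class we have proved identifiability only.

## Appendix 1

### Proof of Theorem 6(b)

Let $r=\lfloor m/2\rfloor$. We construct an algorithm that rarely compares objects $r$ and $r+1$, and whose output does not reveal when it has done so. Throughout, $m$ is large. We use the Chernoff–Hoeffding bounds, which also hold for sampling without replacement [8].

Put $\gamma=\min(\eta,1)/40$ and assume $q=1-p\le2^{-2-24/\gamma}$. Set

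$$
H=\Big\lceil\frac\gamma2\log_2m\Big\rceil,\quad A=m^{1-\gamma},\quad k=\lceil m^{3\gamma}\rceil,\quad K=\lceil5/\gamma\rceil,\quad z=m^{1-9\gamma}.
$$

Let $\ell=\lceil(\log m)^2\rceil$, and let $B$ be the interval of objects $\{i:|i-r|\le m^{1-8\gamma}\}$. Then

$$
4^H\le4m^\gamma,\qquad p^{2H}\ge m^{-\gamma/2},\qquad
\mathrm{pr}\big(\mathrm{Bin}(H,q)\ge H/2\big)\le(4q)^{H/2}\le m^{-6}.\tag{7}
$$

**Stage 1: finding pivots.** Divide the first $k(k+1)$ cards into $k$ *stars*, each with a centre and $k$ satellites. Compare every centre with its satellites. A centre carrying object $i$ has expected winning frequency $p-\theta(i-1)/(m-1)$. Inverting this formula at the observed frequency gives an estimate $\hat\imath$.

Call the centre *high* if $|\hat\imath-(r-2A)|\le A/2$, and *low* if $|\hat\imath-(r+2A)|\le A/2$. Fill two complete binary trees, each with $2H$ levels, with distinct centres taken in card order. Use high centres on the first $H$ levels and low centres on the last $H$. These centres are the *pivots*.

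**Stage 2: screening.** Split the cards outside the stars into two fixed halves, one for each tree. Each card descends its tree. It is compared with the pivot at each node, and goes left if it wins and right if it loses. It ends in one of $4^H$ buckets.

The leftmost and rightmost buckets are called *extreme*. The *central* bucket is reached by $H$ losses followed by $H$ wins. A card is *suspect* in either of two cases:

- it belongs to a star and is not a pivot;
- it descended a tree, losing at least half of its first $H$ comparisons and winning at least half of its last $H$.

Cards in extreme buckets are not suspect.

No question so far is redundant. In Stage 1 each question involves a fresh card. In Stage 2, list the satellites that beat their centre, then the non-pivot centres, then each tree with its buckets from left to right, then the other satellites. This order agrees with all previous answers if the descending card is put in any bucket below its current node. Hence both answers to the current question remain possible.

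**Stage 3: the target order.** Form three *zones*. They initially contain, respectively, the satellites that beat a non-pivot centre, the non-pivot centres, and the satellites that lost to a non-pivot centre. Add each card of the central bucket of tree 1 to an independent, uniformly chosen zone. Shuffle each zone uniformly. All cards in the zones are suspect.

The target order $\tau$ consists of the following four parts.

| Part | Contents | Padding taken from |
|---|---|---|
| 1 | Satellites that beat a pivot | Leftmost bucket of tree 1 |
| 2 | Tree 1 from left to right, without its extreme buckets, and with the three zones in place of its central bucket | Leftmost bucket of tree 2 |
| 3 | Tree 2 from left to right, without its extreme buckets | Rightmost bucket of tree 1 |
| 4 | Satellites that lost to a pivot | Rightmost bucket of tree 2 |

In each part, put $\ell$ padding cards immediately before and $\ell$ immediately after each suspect. Put unused padding at the end of the part. All unspecified choices follow card order.

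The order $\tau$ agrees with every answer. In particular, each leftmost bucket precedes the pivots of its tree, and each rightmost bucket follows them.

**Stage 4: finishing.** Apply the procedure of Lemma 8 to $\tau$. If there were too few high or low centres, or too little padding, complete the sort in any irredundant way instead.

**A likely event.** Let $\mathcal E$ be the event that all of the following hold.

1. There are enough high and low centres, and no pivot carries an object of $B$.
2. There are at most $7A$ suspects, and each extreme bucket has at least $m^{1-\gamma/2}/10$ cards.
3. The cards carrying $r$ and $r+1$ are suspect.
4. At most $K$ star cards carry objects of $B$.
5. Each zone contains at least $z$ objects of $B$.

Property 2 guarantees enough padding, since $14\ell A=o(m^{1-\gamma/2})$. We claim that

$$\mathrm{pr}(\mathcal E^c)=O(m^{-5}).\tag{8}$$

Call a probability negligible if it is $O(m^{-5})$. An estimate $\hat\imath$ errs by more than $A/4$ with probability $\exp(-\Omega(m^\gamma))$. The number of centres whose object is within $A/4$ of $r-2A$ is hypergeometric, with mean asymptotic to $m^{2\gamma}/2$. The same holds for $r+2A$. At most $8m^\gamma$ pivots are needed. Hence, up to negligible probability, there are enough centres, all high pivots carry objects in $[r-3A,r-A]$, and all low pivots carry objects in $[r+A,r+3A]$. This gives property 1.

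With such pivots, (7) shows that a screened object outside $[r-3A,r+3A]$ is suspect with probability at most $m^{-6}$. A screened object of $B$ fails to be suspect with probability at most $2m^{-6}$. Up to negligible probability, this gives property 3 and bounds the number of suspects by $k(k+1)+6A+1\le7A$.

Again up to negligible probability, each half contains at least $m/5$ objects numbered below $r-3A$, at least $m/5$ numbered above $r+3A$, and at least $m^{1-8\gamma}/2$ objects of $B$. Given $\sigma$ and Stage 1, these reach the leftmost, rightmost and central bucket respectively with probability $p^{2H}\ge m^{-\gamma/2}$, independently. Chernoff's bound gives the rest of property 2, and property 5.

Finally, property 4 fails with probability at most $(k(k+1)|B|/m)^K\le m^{-\gamma K}\le m^{-5}$. This proves (8).

**The comparison is hidden.** Let $\mathcal C$ be the event that $r$ and $r+1$ are compared. Let $\mathcal C_0$ be the event that this happens in Stage 1 or 2. Let $\mathcal G$ record:

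- the answers of Stages 1 and 2, as statements about cards;
- the set of cards in each zone, and the list of objects $\sigma\circ\tau$;
- the class of $\sigma$ up to permutations of the objects of $B$ within each zone.

If the construction of $\tau$ is abandoned, let $\mathcal G$ record that fact. The event $\mathcal E$ is determined by $\mathcal G$.

Condition on a value of $\mathcal G$ in $\mathcal E$. For each $\sigma$ in the recorded class, exactly one choice of the shuffles produces the recorded list. So the conditional probability of $\sigma$ is proportional to the probability of the recorded answers.

Since $B$ is an interval and errors are constant, only comparisons between two objects of $B$ have probabilities that vary within the class. By properties 1 and 4 there are at most $K$ of these. Each lies in a star whose centre is not a pivot, so both its cards lie in zones. The conditional law of $\sigma$ thus has density at most $(p/q)^K$ with respect to the uniform law on the class.

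Under that uniform law, property 5 shows that two given zone cards carry $r$ and $r+1$, in either order, with probability at most $2/(z(z-1))$. Therefore, on $\mathcal E$,

$$
\mathrm{pr}(\mathcal C_0\mid\mathcal G)\le\rho:=\frac{2K(p/q)^K}{z(z-1)}=O(m^{-2+18\gamma}).\tag{9}
$$

Put $\tilde x=x$ if all meetings in Stage 4 are between cards at distance at most $\ell$ in $\tau$. Otherwise put $\tilde x=\dagger$. Given Stages 1–3, the law of $\tilde x$ depends only on $\sigma\circ\tau$ and on which pairs of places at distance at most $\ell$ hold previously compared cards.

On $\mathcal E$, no such pair contains a suspect. Indeed, a suspect is surrounded by padding cards, and these have been compared only with pivots. The places of the non-suspect cards do not depend on the shuffles. Hence, on $\mathcal E$, this law is determined by $\mathcal G$, and $\tilde x$ is conditionally independent of $\mathcal C_0$ given $\mathcal G$.

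Let $\mathcal B=\mathcal E^c\cup\{\tilde x=\dagger\}$. By (8) and Lemma 8, $\mathrm{pr}(\mathcal B)=O(m^{-5})$. Outside $\mathcal B$, the suspects carrying $r$ and $r+1$ do not meet in Stage 4, so $\mathcal C$ coincides with $\mathcal C_0$. For every ordering $\xi$, (9) now gives

$$\mathrm{pr}(x=\xi,\ \mathcal C)\le\rho\,\mathrm{pr}(x=\xi)+\mathrm{pr}(x=\xi,\ \mathcal B).$$

Consequently

$$
E\big[\mathrm{pr}(\mathcal C\mid x)^2\big]\le2\rho^2+2\,\mathrm{pr}(\mathcal B)=O(m^{-4+36\gamma}).\tag{10}
$$

**Conclusion.** Let $\mu'$ be $\mu$ with $r$ and $r+1$ exchanged. Write $P$ and $P'$ for probabilities under these two reference ranks. Runs outside $\mathcal C$ have the same probability under both, so

$$P(\xi)-P'(\xi)=P(\xi,\mathcal C)-P'(\xi,\mathcal C).$$

By renaming the two objects, (10) also holds under $P'$. Therefore

$$
\sum_\xi\Big(\sqrt{P(\xi)}-\sqrt{P'(\xi)}\Big)^2
\le\sum_\xi\frac{P(\xi,\mathcal C)^2+P'(\xi,\mathcal C)^2}{P(\xi)+P'(\xi)}
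=O(m^{-4+36\gamma}).
$$

The left side is the squared Hellinger distance. It is subadditive over independent observations and bounds the squared total variation distance [11, Chap. 2]. Since $36\gamma<\eta$, the total variation distance between the two laws of a sample of size $n\le m^{4-\eta}$ tends to zero. The two error probabilities of any estimator therefore sum to at least $1-o(1)$. □

## Appendix 2

In both lemmas, all comparison probabilities lie in $[\varepsilon,1-\varepsilon]$, where $0<\varepsilon\le1/2$.

**Lemma 7.** *For every sorting algorithm,*

$$\sum_kEN_k\le\frac{2m\log m}{h(\varepsilon)}.$$

*For every $L>0$, both $\mathrm{pr}(N_{x_1}>L)$ and $\mathrm{pr}(N_{x_m}>L)$ are at most $m(1-\varepsilon)^L$.*

*Proof.* Condition on the tree and on $\sigma$. The leaf reached has entropy at most $\log m!\le m\log m$. By the chain rule, this entropy is the sum over internal nodes of the probability of reaching the node times the entropy of its answer. It is thus at least $h(\varepsilon)$ times the expected number of comparisons. Each comparison involves two objects, which proves the first bound.

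If $N_{x_1}>L$, some object has won its first $\lceil L\rceil$ comparisons. For a given object this has probability at most $(1-\varepsilon)^L$. A union bound concludes, and the last position is treated in the same way. □

**Lemma 8.** *Suppose that some questions have been asked, and that the ordering $\tau$ of the cards agrees with their answers. Insert $\tau_1,\tau_2,\dots$ successively into a list. Each new card starts at the end of the list and repeatedly meets the card just before it. If these two cards have already been compared, it stops. Otherwise they are compared, and the new card advances if it wins and stops if it loses. It also stops on reaching the front.*

*This completes the sort without a redundant question. For $m\ge m_0(\varepsilon)$, with conditional probability at least $1-m^{-5}$, only cards at distance at most $\ell=\lceil(\log m)^2\rceil$ in $\tau$ meet. On that event, all more distant pairs keep their order in $\tau$.*

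*Proof.* At every moment, the current list followed by the uninserted cards in the order $\tau$ agrees with all answers. Two cards about to be compared are adjacent in this total order and have not been compared before. Exchanging them gives another total order that agrees with all answers, so the question is not redundant. At the end, consecutive cards have been compared, so the answers determine the order.

Put $L=\lceil(7/\varepsilon)\log m\rceil$. Each meeting ends the current insertion with conditional probability at least $\varepsilon$. Thus, except with probability $m(1-\varepsilon)^L\le m^{-6}$, no insertion has more than $L$ meetings.

Each new card also remains at the end of the list with conditional probability at least $\varepsilon$. For large $m$ we have $\varepsilon\ell\ge2L$. By Chernoff's bound, except with probability $me^{-\varepsilon\ell/8}\le m^{-6}$, this occurs at least $L$ times in every $\ell$ consecutive insertions.

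A card that remains at the end stays behind all earlier cards. So if $t-s>\ell$, at least $L$ cards stand behind $\tau_s$ when $\tau_t$ is inserted. Reaching $\tau_s$ would require more than $L$ meetings. Finally, two cards that never meet keep their order in $\tau$. □
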